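\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem,bbm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rp}{[0,\infty)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}_+}
\newcommand{\tf}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rsc}{\mathrm{sc}}
\newcommand{\rac}{\mathrm{ac}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
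\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Nyquist theorem for BIBO stability on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study feedback loops of BIBO stable systems whose inputs and outputs take values in Hilbert spaces. We show that such a loop is BIBO stable if and only if its transfer function is bounded on the right half-plane, provided that the impulse responses have no singular continuous part. This proviso is needed even for scalar systems. In particular, the inversion theorems of Wiener and Paley--Wiener hold for all strongly integrable kernels on a Hilbert space, a statement that contains the Gearhart--Pr\"uss theorem. We also characterise BIBO stabilisability, where a new obstruction appears in infinite dimensions, and prove a circle criterion and a spectral factorisation theorem for BIBO stable systems.
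\end{abstract}

\maketitle

\section{Introduction}

A system node with finitely many inputs and outputs is bounded-input-bounded-output (BIBO) stable precisely when its impulse response is a measure of bounded total variation \cite{SWZ}. Schwenninger and Wierzba \cite{SW} observed that infinite-dimensional input and output spaces behave differently: BIBO stability then separates from its dual notion, $L^1$-to-$L^1$ (LILO) stability. They called for an investigation of this general setting and for conditions by which BIBO stability can be verified. Arora and Wierzba \cite{AW} have since shown that the impulse response need not have bounded variation, and that BIBO stability cannot be tested on scalar entries.

Our aim is to recover in this setting the results that make BIBO stability useful in the classical one. To recall them, let $\tf G$ and $\tf Q$ be matrix-valued transfer functions of the form
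\begin{equation}\label{eq:classical}
\sum_{j}D_je^{-st_j}+\int_0^\infty e^{-st}k(t)\dd t,\qquad t_j\ge0,\quad \sum_j\|D_j\|+\int_0^\infty\|k(t)\|\dd t<\infty .
\end{equation}
The impulse response of their feedback interconnection can rarely be computed. Nor is this necessary, because
\begin{equation}\label{eq:main}
\tf G(I-\tf Q\tf G)^{-1}\ \text{is BIBO stable}\quad\Longleftrightarrow\quad \tf G(I-\tf Q\tf G)^{-1}\in H^\infty .
\end{equation}
This equivalence goes back to Paley, Wiener and Pitt \cite{PW,WP}. It underlies the Nyquist criterion and the stabilisation theory of Callier and Desoer \cite{CD,DV}. It is a statement about feedback: by itself, not even exponential stability implies BIBO stability \cite[Thm.~5.1]{SWZ}.

Our main result is that \eqref{eq:main} holds for all BIBO stable systems with Hilbert input and output spaces whose scalar entries, as in \eqref{eq:classical}, have no singular continuous part; see Theorem~\ref{thm:nyquist} and Corollary~\ref{cor:feedback}. No integrability in operator norm, compactness, smoothing or rate of decay is assumed.

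For kernels that are Bochner integrable in operator norm, inversion theorems are due to Bochner and Phillips \cite{BP} and Gripenberg \cite{Gr}; see also \cite{Pr93}. This class excludes basic examples such as transport semigroups. The closest earlier results that we know are those of Beceanu \cite[Thm.~1.1]{Be} and of Beceanu and Goldberg \cite[Thm.~3]{BG}. They treat strongly integrable kernels $k\in\cL(U,L^1(\R,U))$ on Hilbert and Banach spaces, respectively, under two additional hypotheses: the tails of $k$ tend to zero in norm, and $k$ (or, in \cite{BG}, a convolution power of $k$) is norm continuous under translation. The statement without these hypotheses is described in \cite[Sec.~3]{BG} as an ``ideal Wiener theorem''. Theorem~\ref{thm:wiener} proves it on Hilbert spaces. It has the Gearhart--Pr\"uss theorem \cite{Ge,Pr84} as a special case, and for this reason it fails on general Banach spaces.

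Our method also covers other parts of feedback theory. Theorems~\ref{thm:corona} and~\ref{thm:stab} characterise coprimeness and stabilisability in the BIBO sense. Here the classical statement becomes false: a transport equation can be stabilisable in the $L^2$-sense although no linear time-invariant controller makes the loop BIBO stable (Example~\ref{ex:nostab}). Theorem~\ref{thm:circle} shows that the $H^\infty$ small-gain condition gives BIBO stability under memoryless nonlinear time-varying feedback. Theorem~\ref{thm:spectral} shows that spectral factorisation preserves the conjunction of BIBO and LILO stability.

The proofs have two ingredients. First, every BIBO stable system on Hilbert spaces satisfies
\[
\|y(t)\|^2\le\int_{\Rp}\|u(t-r)\|^2\dd\mu(r)
\]
with a finite \emph{scalar} measure $\mu$ (Theorem~\ref{thm:dom}). This is an application of the factorisation method of Grothendieck, Pietsch and Maurey \cite{DJT,Ma}; related self-improvements of supremum-norm estimates for input-to-state maps are studied in \cite{PS,APS}. Second, strict $L^2$-inequalities between such systems imply pointwise inequalities of the same type (Theorem~\ref{thm:transfer}). This takes the place of Gelfand theory. Its proof uses commutators with slowly varying weights, a device familiar from Sj\"ostrand's approach to Wiener's lemma \cite{Sj}.

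\subsection{Notation}
The letters $U$, $Y$, $Z$ denote non-zero separable complex Hilbert spaces, with inner products linear in the first argument. We write $\C_0$ for the open right half-plane and $H^\infty$ for the bounded holomorphic operator-valued functions on it. We put $\widetilde{\tf G}(s)=\tf G(\bar s)^*$.

Throughout, $J$ is either $\Rp$ or $\R$. The second choice allows for non-causal systems. The set of finite positive Borel measures on $J$ is $\cM(J)$, and $\|\mu\|=\mu(J)$. For a vector-valued function $u$ on $\R$ and $\mu\in\cM(J)$ we define the scalar functions
\[
|u|=\|u(\cdot)\|,\qquad [u]_\mu=(\mu*|u|^2)^{1/2}.
\]
At each point, $u\mapsto[u]_\mu$ is a seminorm that is monotone in $|u|$. Moreover,
\[
[[u]_\mu]_\nu=[u]_{\nu*\mu},\qquad c[u]_\mu=[u]_{c^2\mu}\ \ (c\ge0),\qquad [u]_{\mu+\nu}\le[u]_\mu+[u]_\nu\le[u]_{2\mu+2\nu}.
\]
Signals on $\Rp$ are extended by zero to $\R$.

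\section{System nodes and input-output operators}

Let $\Sigma(A,B,C,\tf G)$ be a system node \cite{St} with input space $U$, output space $Y$ and a Banach state space. Each $u\in C_c^\infty((0,\infty),U)$ gives a unique classical solution with $x(0)=0$. Its output $y$ is continuous, depends on $u$ in a causal and time-invariant way, and satisfies $\hat y=\tf G\hat u$ on a right half-plane \cite[Lem.~2.5]{SWZ}.

The node is \emph{BIBO stable} if there is $c>0$ such that
\[
\|y\|_{L^\infty([0,t],Y)}\le c\|u\|_{L^\infty([0,t],U)}
\]
for all these solutions and all $t>0$. It is \emph{LILO stable} if the same holds with $L^1$-norms. In our setting the estimates extend to all generalised solutions with inputs in $L^\infty_{\mathrm{loc}}$ and $L^1_{\mathrm{loc}}$, respectively, by \cite[Thm.~2.8]{AW} and \cite[Prop.~5.1]{SW}. We therefore need not distinguish between solution concepts.

\begin{definition}
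Let $\cB_J(U,Y)$ be the Banach space of operators $G$ of the form
\[
(Gu)(t)=K\big(u(t-\cdot)|_J\big),\qquad u\in C_0(\R,U),\ t\in\R,
\]
where $K=K_G\in\cL(C_0(J,U),Y)$, with norm $\|G\|=\|K\|$. We write $\cB=\cB_{\Rp}$. The \emph{transfer function} of $G\in\cB$ is the function $\tf G\in H^\infty$ given by $\tf G(s)v=K(e^{-s\cdot}v)$.
\end{definition}

Transfer functions are denoted by the corresponding bold letters. We say that a function belongs to $\cB$ (or to $H^\infty$) if it agrees on some right half-plane with the transfer function of an element of $\cB$ (or with an element of $H^\infty$).

\begin{proposition}\label{prop:node}
A system node $\Sigma(A,B,C,\tf G)$ is BIBO stable if and only if $\tf G$ belongs to $\cB$.
\end{proposition}
\begin{proof}
For $G\in\cB$, $u\in C_c^\infty((0,\infty),U)$ and $s\in\C_0$, integration in $C_0(\Rp,U)$ gives $\widehat{Gu}(s)=K(e^{-s\cdot}\hat u(s))$. By uniqueness of Laplace transforms, $G$ and the node have the same transfer function exactly when $y=Gu$ for all such $u$. This proves sufficiency.

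Conversely, let the node be BIBO stable and let $f\colon\Rp\to U$ be smooth with compact support. Choose $t>0$ and $u\in C_c^\infty((0,\infty),U)$ with $u(t-\cdot)=f$ on $\Rp$, and set $Kf=y(t)$. Time invariance and the BIBO inequality show that $K$ is well defined and bounded. Its extension to $C_0(\Rp,U)$ defines $G\in\cB$ with $y=Gu$.
\end{proof}

By the duality theorems \cite[Thms.~6.3 and 6.4]{SW}, a node with reflexive state space is thus LILO stable if and only if $\widetilde{\tf G}$ belongs to $\cB$. Accordingly, we call a function $\tf G$ BIBO stable if it belongs to $\cB$, and LILO stable if $\widetilde{\tf G}$ does.

\section{A characterisation of BIBO stability}

The following notion replaces the variation of the impulse response.

\begin{definition}
A measure $\mu\in\cM(J)$ \emph{dominates} $G\in\cB_J(U,Y)$ if
\begin{equation}\label{eq:dom}
|Gu|\le[u]_\mu\qquad\text{for all }u\in C_0(\R,U),
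\end{equation}
that is, if $K_G$ extends to a contraction from $L^2(\mu,U)$ to $Y$. We let $\gamma(G)$ be the infimum of $\|\mu\|^{1/2}$ over all such $\mu$.
\end{definition}

\begin{theorem}\label{thm:dom}
Every $G\in\cB_J(U,Y)$ has a dominating measure, and
\[
\|G\|\le\gamma(G)\le\sqrt2\,\|G\|.
\]
In particular, a system node is BIBO stable if and only if there are $\mu\in\cM(\Rp)$ and $K\in\cL(L^2(\mu,U),Y)$ with $\tf G(s)v=K(e^{-s\cdot}v)$ on a right half-plane.
\end{theorem}
\begin{proof}
Let $K=K_G$, let $f_1,\dots,f_n\in C_0(J,U)$ and put $y_j=Kf_j$. The dual of $C_0(J,U)$ consists of the $U$-valued measures of bounded variation, and $U$ has the Radon--Nikod\'ym property. Hence there are $\lambda\in\cM(J)$ and $g_j\in L^1(\lambda,U)$ with $\ip{Kf}{y_j}=\int\ip f{g_j}\dd\lambda$ for all $f$, and
\[
\Big\|\sum z_jg_j\Big\|_{L^1(\lambda,U)}\le\|K\|\,\Big\|\sum z_jy_j\Big\|\qquad(z_j\in\C).
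\]
Take the $z_j$ independent and uniformly distributed on the unit circle. For $v_j\in U$, the random variable $\xi=\|\sum z_jv_j\|$ satisfies
\[
\mathbb E\xi^2=\sum\|v_j\|^2,\qquad \mathbb E\xi^4=(\mathbb E\xi^2)^2+\sum_{j\ne l}|\ip{v_j}{v_l}|^2\le2(\mathbb E\xi^2)^2 .
\]
H\"older's inequality gives $(\mathbb E\xi^2)^{1/2}\le\sqrt2\,\mathbb E\xi$. With $M^2=\sup_J\sum|f_j|^2$ we obtain
\begin{align*}
\sum\|y_j\|^2&\le M\int\Big(\sum|g_j|^2\Big)^{1/2}\dd\lambda\\
&\le\sqrt2M\,\mathbb E\Big\|\sum z_jg_j\Big\|_{L^1(\lambda,U)}\le\sqrt2M\|K\|\Big(\sum\|y_j\|^2\Big)^{1/2}.
\end{align*}
Thus $\sum\|Kf_j\|^2\le a\sup_J\sum|f_j|^2$, where $a=2\|K\|^2$.

For real-valued $\varphi\in C_0(J)$ define
\[
p(\varphi)=\inf\Big\{a\sup_J\Big(\varphi+\sum|f_j|^2\Big)-\sum\|Kf_j\|^2\Big\},
\]
the infimum being over all finite families $(f_j)$. Then $-a\|\varphi\|_\infty\le p(\varphi)\le a\sup\varphi$, and $p$ is sublinear. By Hahn--Banach there is a linear functional below $p$. It is positive and of norm at most $a$, so it is a measure $\mu\in\cM(J)$. Since $p(-|f|^2)\le-\|Kf\|^2$, this measure dominates $G$. The remaining claims follow from \eqref{eq:dom} and Proposition~\ref{prop:node}.
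\end{proof}

Let $\mu$ dominate $G$, and write $K$ also for the extension of $K_G$ to $L^2(\mu,U)$. We record four consequences, which will be used freely.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $G$ maps $C_0(\R,U)$ into $C_0(\R,Y)$. It also extends to $L^2(\R,U)$, where \eqref{eq:dom} holds almost everywhere. For a system node this extension gives the generalised output, because the latter depends continuously on the input \cite[Lem.~2.6]{AW}.

\item Let $\Omega_J=\overline{\C_0}$ if $J=\Rp$ and $\Omega_J=i\R$ if $J=\R$. Then $\tf G(s)v=K(e^{-s\cdot}v)$ defines a bounded norm-continuous function on $\Omega_J$, whose supremum norm we denote by $\|\tf G\|_\infty$. Since
\[
\ip{(Gu)(t)}w=\int_J\ip{u(t-r)}{(K^*w)(r)}\dd\mu(r),
\]
$G$ acts on $L^2$ as the Fourier multiplier with symbol $\tf G(i\,\cdot)$.

\item If $\mu'$ dominates $G'\in\cB_J(Y,Z)$, then $G'G$ lies in $\cB_J(U,Z)$, is dominated by $\mu'*\mu$, and has transfer function $\tf G'\tf G$. In particular, $\cB_J(U,U)$ is a Banach algebra.

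\item The \emph{entries} of $G$ are the complex measures $h_{v,w}$, $v\in U$, $w\in Y$, defined by $\int\psi\dd h_{v,w}=\ip{K(\psi v)}w$ for $\psi\in C_0(J)$. They determine $G$, and the Laplace transform of $h_{v,w}$ is $\ip{\tf G(\cdot)v}w$. For a bounded Borel function $\varphi$, the map $f\mapsto K(\varphi f)$ defines an operator $G_\varphi\in\cB_J$ that is dominated by $|\varphi|^2\mu$. Its entries are $\varphi h_{v,w}$, so it does not depend on $\mu$.
\end{enumerate}

Split $J$ into Borel sets that carry the discrete, singular continuous and absolutely continuous parts of $\mu$. Taking their indicator functions in (d) gives
\[
G=G_\rd+G_\rsc+G_\rac .
\]
On each entry this is the Lebesgue decomposition, so it does not depend on $\mu$. Each summand is dominated by the corresponding part of $\mu$. We call $G_\rd$ the \emph{delay part} of $G$, and we call $G$ \emph{absolutely continuous} if $G=G_\rac$.

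\begin{definition}
Let $\cA_J(U,Y)$ be the set of $G\in\cB_J(U,Y)$ with $G_\rsc=0$, that is, such that no entry of $G$ has a singular continuous part. We write $\cA=\cA_{\Rp}$.
\end{definition}

The total variation of $h_{v,w}$ is at most $\|G\|\|v\|\|w\|$. Hence $\cA_J$ is closed in $\cB_J$, and it suffices to inspect the entries for dense sets of $v$ and $w$. By (c), the class $\cA_J$ is closed under composition, a product with an absolutely continuous factor is absolutely continuous, and
\begin{equation}\label{eq:mult}
(G'G)_\rd=G'_\rd G_\rd\qquad(G,G'\in\cB_J).
\end{equation}
For finite-dimensional $U$ and $Y$, the class $\cA$ is given by \eqref{eq:classical}. In general it is larger.

\begin{example}\label{ex:transport}
Let $U=\C$, $Y=L^2(0,1)$ and $(Nu)(t)(\xi)=u(t-\xi)$. This is the transport system of \cite[Ex.~3.1]{SW}. Lebesgue measure on $[0,1]$ dominates $N$, so $N$ is absolutely continuous. Its impulse response $E\mapsto\one_{E\cap(0,1)}\in L^2(0,1)$ has infinite variation.
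\end{example}

For $G\in\cB$, dominated convergence in $L^2(\mu)$ shows that $\tf G(s)$ converges in norm as $\operatorname{Re}s\to\infty$. The limit is $\tf G(\infty)v=K(\one_{\{0\}}v)$, and it equals $\tf G_\rd(\infty)$.

\begin{lemma}\label{lem:delay}
Every $G\in\cB_J(U,Y)$ satisfies $\|\tf G_\rd\|_\infty\le\|\tf G\|_\infty$. If $G\in\cB$ and $\tf G^{-1}\in H^\infty$, then $\tf G_\rd^{-1}\in H^\infty$.
\end{lemma}
\begin{proof}
Fix $s\in\Omega_J$ and $w\in Y$. Let $\mu_c$ be the non-atomic part of $\mu$, and put $g(t)=e^{-\bar st}(K^*w)(t)$ and $G_c=G-G_\rd$. Then
\[
\frac1{2T}\int_{-T}^T\|\tf G_c(s+i\tau)^*w\|^2\dd\tau=\iint\ip{g(t)}{g(r)}\frac{\sin T(t-r)}{T(t-r)}\dd\mu_c(t)\dd\mu_c(r).
\]
This tends to zero as $T\to\infty$, because the diagonal is a null set. On the other hand, $\tau\mapsto\tf G_\rd(s+i\tau)$ is a uniform limit of trigonometric polynomials and hence almost periodic. For each $\varepsilon>0$, the set of $\tau$ with $\|\tf G_\rd(s+i\tau)-\tf G_\rd(s)\|<\varepsilon$ therefore has positive lower density. It follows that there are $\tau_n\in\R$ with
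\[
\tf G(s+i\tau_n)^*w\to\tf G_\rd(s)^*w .
\]
This proves the first claim.

If $\|\tf G^{-1}\|_\infty=M$, it also gives $\|\tf G_\rd(s)^*w\|\ge\|w\|/M$. Thus $\|\tf G_\rd(s)^{-1}\|\le M$ wherever this inverse exists, and the set of such $s\in\C_0$ is open and closed. It is not empty, since $\tf G(s)-\tf G_\rd(s)\to0$ as $\operatorname{Re}s\to\infty$.
\end{proof}

\section{From $L^2$-estimates to pointwise estimates}

Write $\|u\|_-$ for the $L^2$-norm of $u$ on $-J$. For $F\in\cB_J(U,Y)$ and $H\in\cB_J(U,Z)$, let $\beta(F,H)$ be the largest real number $\beta$ such that
\begin{equation}\label{eq:beta}
\beta\|u\|_-+\|Hu\|_-\le\|Fu\|_-\qquad\text{for all }u\in L^2(\R,U).
\end{equation}
Plancherel's theorem and, for $J=\Rp$, the causality of $H^\infty$-multipliers give
\begin{equation}\label{eq:betabounds}
\beta(I,H)\ge1-\|\tf H\|_\infty,\qquad\beta(F,0)\ge\|\tf L\|_\infty^{-1}\quad\text{if }\tf L\tf F=I.
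\end{equation}
Here $\tf L\in H^\infty$ if $J=\Rp$, and $\tf L$ is bounded and continuous on $i\R$ if $J=\R$.

We need two lemmas. The first localises \eqref{eq:beta} at the cost of a small error, and the second absorbs such errors.

\begin{lemma}\label{lem:loc}
Let $\beta=\beta(F,H)>0$ and $\delta>0$. There are $\nu,\rho\in\cM(J)$ with $\|\rho\|\le\delta$ and
\begin{equation}\label{eq:loc}
\beta[u]_\nu+[Hu]_\nu\le[Fu]_\nu+[u]_{\rho*\nu}\qquad\text{for all }u\in C_c(\R,U).
\end{equation}
Moreover,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\nu$ can be chosen to have a strictly positive Lebesgue density on $J$;
\item if $F=F_\rd$ and $H=H_\rd$, one can instead achieve $\nu(\{0\})=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ dominate both $F$ and $H$, with $\mu$ discrete in case (ii). Let $\varepsilon>0$ satisfy $40\varepsilon^2=\delta$. Choose a non-empty set $E\subset J$, compact in case (i) and finite in case (ii), such that $\mu'=\one_{J\setminus E}\,\mu$ has mass at most $\varepsilon^2$. Put $F_0=F_{\one_E}$ and $H_0=H_{\one_E}$. The measure $\mu'$ dominates $F-F_0$ and $H-H_0$. Since $J+J\subset J$, it follows that
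\begin{equation}\label{eq:trunc}
\beta\|v\|_-+\|H_0v\|_-\le\|F_0v\|_-+2\varepsilon\|v\|_-\qquad(v\in L^2(\R,U)).
\end{equation}

In case (i), let $\Gamma=\R$, let $m$ be Lebesgue measure and let $\ell(t)=|t|$. In case (ii), let $\Gamma$ be the subgroup of $\R$ generated by $E$, let $m$ be counting measure on $\Gamma$, and let $\ell$ be the word length with respect to $E\cup(-E)$. Write $\|\cdot\|_m$ for the $L^2(m)$-norm on $\Gamma\cap(-J)$.

We claim that \eqref{eq:trunc} holds with $\|\cdot\|_m$ in place of $\|\cdot\|_-$, for $v\in L^2(m,U)$. Only case (ii) needs an argument. There $F_0$ and $H_0$ have the form $v\mapsto\sum_{r\in E}D_rv(\cdot-r)$ with bounded operators $D_r$, so they act boundedly on $L^2(m,U)$. For finitely supported $v\colon\Gamma\to U$, apply \eqref{eq:trunc} to
\[
\eta^{-1/2}\sum_{t\in\Gamma}v(t)\one_{(t-\eta,t]} .
\]
Take $\eta>0$ smaller than all distances between distinct points of the finite set $\{0\}\cup\operatorname{supp}v\cup(\operatorname{supp}v+E)$. The norms that occur are then $\|v\|_m$, $\|H_0v\|_m$ and $\|F_0v\|_m$. The claim follows by density.

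Let $q=e^{-a\ell}$ with $a>0$. This function is even, and it lies in $L^2(m)$; in case (ii) this holds because finitely generated abelian groups have polynomial growth. With $R=\max_E\ell$,
\[
|q(t)-q(t-r)|\le(e^{aR}-1)\,q(t-r)\qquad(t\in\Gamma,\ r\in E).
\]
For $u\in C_c(\R,U)$ and $t\in\Gamma$ we have
\[
\big(F_0(qu)-qF_0u\big)(t)=K_F\big(\one_E\,(q(t-\cdot)-q(t))\,u(t-\cdot)\big).
\]
The norm of this vector is at most $(e^{aR}-1)[qu]_{\one_E\mu}(t)$. Squaring and integrating gives
\[
\|F_0(qu)-qF_0u\|_m\le(e^{aR}-1)\|\mu\|^{1/2}\|qu\|_m,
\]
and the same holds for $H_0$. Choose $a$ so that $(e^{aR}-1)\|\mu\|^{1/2}\le\varepsilon$. The claim, applied to $v=qu$, yields
\[
\beta\|qu\|_m+\|qH_0u\|_m\le\|qF_0u\|_m+4\varepsilon\|qu\|_m .
\]

Let $\nu$ be the restriction of $q^2m$ to $\Gamma\cap J$. It has the property required in (i) or (ii), respectively, and $\|qv\|_m=[v]_\nu(0)$. Applying the last inequality to all translates of $u$, and returning from $F_0,H_0$ to $F,H$, we get
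\[
\beta[u]_\nu+[Hu]_\nu\le[Fu]_\nu+4\varepsilon[u]_\nu+2[u]_{\mu'*\nu}.
\]
Hence \eqref{eq:loc} holds with $\rho=32\varepsilon^2\delta_0+8\mu'$.
\end{proof}

\begin{lemma}\label{lem:absorb}
Let $\rho_1,\dots,\rho_n\in\cM(J)$ satisfy $\theta=\sum_j\|\rho_j\|^{1/2}<1$. There is $\sigma\in\cM(J)$ such that, for all bounded continuous $\phi,\psi\colon\R\to\Rp$,
\[
\phi\le\psi+\sum_j[\phi]_{\rho_j}\quad\Longrightarrow\quad\phi\le[\psi]_\sigma .
\]
\end{lemma}
\begin{proof}
We may assume that all $\rho_j\ne0$. The measure $\rho=\sum_j\|\rho_j\|^{-1/2}\rho_j$ has mass $\theta$, and the Cauchy--Schwarz inequality gives $\phi^2\le(1-\theta)^{-1}\psi^2+\rho*\phi^2$. Iteration proves the claim with $\sigma=(1-\theta)^{-1}\sum_{l\ge0}\rho^{*l}$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Let $F\in\cB_J(U,Y)$ and $H\in\cB_J(U,Z)$ satisfy
\[
\beta(F,H)>0\qquad\text{and}\qquad\beta(F_\rd,H_\rd)>\gamma(F_\rsc)+\gamma(H_\rsc).
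\]
Then there is $\sigma\in\cM(J)$ such that
\begin{equation}\label{eq:transfer}
|u|\le\big[(|Fu|-|Hu|)_+\big]_\sigma
\end{equation}
holds everywhere for $u\in C_0(\R,U)$, and almost everywhere for $u\in L^2(\R,U)$.
\end{theorem}
\begin{proof}
Both sides of \eqref{eq:transfer} depend continuously on $u$ in the supremum norm and in the $L^2$-norm. It therefore suffices to consider $u\in C_c(\R,U)$. All measures chosen below are independent of $u$. Put $b=(|Fu|-|Hu|)_+$. Then
\begin{equation}\label{eq:b}
[Fu]_\nu-[Hu]_\nu\le[b]_\nu\qquad\text{for every }\nu\in\cM(J).
\end{equation}

\emph{Step 1: averages of $u$.} Let $\beta=\beta(F,H)$ and apply Lemma~\ref{lem:loc}(i) with $\delta<\beta^2$. Together with \eqref{eq:b} this gives $\beta[u]_\nu\le[b]_\nu+[[u]_\nu]_\rho$. By Lemma~\ref{lem:absorb} there is $\sigma_1\in\cM(J)$ with
\begin{equation}\label{eq:step1}
[u]_\nu\le[b]_{\sigma_1}.
\end{equation}

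\emph{Step 2: the absolutely continuous parts.} Put $\beta_\rd=\beta(F_\rd,H_\rd)$. Choose measures $\tau_1,\tau_2$ that dominate $F_\rsc,H_\rsc$, and $\varepsilon>0$, such that
\begin{equation}\label{eq:budget}
\|\tau_1\|^{1/2}+\|\tau_2\|^{1/2}+3\varepsilon<\beta_\rd .
\end{equation}
Let $\alpha$ be an absolutely continuous measure that dominates $F_\rac$ and $H_\rac$. Since $\nu$ has a strictly positive density, $\rho_1=(\alpha-\Lambda^2\nu)_+$ has mass at most $\varepsilon^2$ if $\Lambda>0$ is large enough. From $\alpha\le\Lambda^2\nu+\rho_1$ and \eqref{eq:step1} we obtain
\begin{equation}\label{eq:step2}
\max\{|F_\rac u|,|H_\rac u|\}\le[u]_\alpha\le\Lambda[b]_{\sigma_1}+[u]_{\rho_1}.
\end{equation}

\emph{Step 3: point values of $u$.} Apply Lemma~\ref{lem:loc}(ii) to $F_\rd$ and $H_\rd$. It gives $\lambda,\rho_2\in\cM(J)$ with $\lambda(\{0\})=1$ and $\|\rho_2\|\le\varepsilon^2$ such that $\phi=[u]_\lambda$ satisfies
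\[
\beta_\rd\phi\le[F_\rd u]_\lambda-[H_\rd u]_\lambda+[\phi]_{\rho_2}.
\]
Insert $F_\rd=F-F_\rsc-F_\rac$ and $H_\rd=H-H_\rsc-H_\rac$. The triangle inequality, \eqref{eq:b} and \eqref{eq:step2} give
\[
\beta_\rd\phi\le[b]_\lambda+2\Lambda[b]_{\lambda*\sigma_1}+[\phi]_{\tau_1}+[\phi]_{\tau_2}+2[\phi]_{\rho_1}+[\phi]_{\rho_2}.
\]
By \eqref{eq:budget}, Lemma~\ref{lem:absorb} applies after division by $\beta_\rd$. Thus $\phi\le[b]_\sigma$ for some $\sigma\in\cM(J)$. Finally, $|u|\le\phi$ because $\lambda(\{0\})=1$.
\end{proof}

\section{BIBO stability under linear feedback}

We first apply Theorem~\ref{thm:transfer} with $H=0$.

\begin{proposition}\label{prop:left}
Let $F\in\cB_J(U,Y)$ satisfy $\beta(F,0)>0$ and $\beta(F_\rd,0)>\gamma(F_\rsc)$. Then $F$ has a left inverse in $\cB_J$. If $F\in\cA_J$, it has one in $\cA_J$.
\end{proposition}
\begin{proof}
Inequality \eqref{eq:transfer} at $t=0$ reads
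\[
\|u(0)\|\le\|(Fu)(-\,\cdot)\|_{L^2(\sigma,Y)}\qquad(u\in C_0(\R,U)).
\]
Hence $(Fu)(-\,\cdot)\mapsto u(0)$ is a well-defined contraction from a subspace of $L^2(\sigma,Y)$ to $U$. Extend it by continuity to the closure, and by zero to the orthogonal complement. The extension defines $L\in\cB_J(Y,U)$ with $(LFu)(0)=u(0)$. Translation invariance gives $LF=I$.

By \eqref{eq:mult}, $L_\rd F_\rd=I$. If $F=F_\rd+F_\rac$, then $L_\rd-L_\rd F_\rac L$ lies in $\cA_J$ and is also a left inverse of $F$.
\end{proof}

\begin{theorem}\label{thm:nyquist}
An operator $F\in\cA(U,Y)$ has an inverse in $\cA$ if and only if $\tf F$ has an inverse in $H^\infty$.

More generally, $F\in\cB(U,Y)$ has an inverse in $\cB$ whenever $\tf F^{-1}\in H^\infty$ and $\gamma(F_\rsc)\|\tf F_\rd^{-1}\|_\infty<1$.
\end{theorem}
\begin{proof}
Necessity is clear. Let $\tf F^{-1}\in H^\infty$. Then $\tf F_\rd^{-1}\in H^\infty$ by Lemma~\ref{lem:delay}, and in either case \eqref{eq:betabounds} shows that Proposition~\ref{prop:left} applies. The resulting left inverse has transfer function $\tf F^{-1}$, so it is a two-sided inverse.
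\end{proof}

For scalar systems $\gamma$ is the total variation, and the second condition is the classical one of Wiener--Pitt type. We can now prove \eqref{eq:main}.

\begin{corollary}\label{cor:feedback}
Let $G\in\cB(U,Y)$ and $Q\in\cB(Y,U)$. Assume that both lie in $\cA$, or that one of them is absolutely continuous. Let $I-\tf Q\tf G$ be invertible on some right half-plane. For $\tf T=\tf G(I-\tf Q\tf G)^{-1}$ the following are equivalent:
\begin{enumerate}
\item $\tf T$ is BIBO stable.
\item $\tf T$ belongs to $H^\infty$.
\item $I-\tf Q(s)\tf G(s)$ is invertible for all $s\in\C_0$, with uniformly bounded inverse.
\end{enumerate}
The corresponding statement for LILO stable $\tf G$ and $\tf Q$, with LILO stability in \textup{(1)}, also holds.
\end{corollary}
\begin{proof}
Clearly (1) implies (2). If (2) holds, then $I+\tf Q\tf T$ inverts $I-\tf Q\tf G$ on a right half-plane, and hence on $\C_0$. Since $QG\in\cA$, (3) implies (1) by Theorem~\ref{thm:nyquist}. The LILO version follows from $\widetilde{\tf T}=\widetilde{\tf G}(I-\widetilde{\tf Q}\widetilde{\tf G})^{-1}$.
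\end{proof}

\begin{example}
Let $A$ generate a $C_0$-semigroup $\mathbb T$ on a separable Hilbert space $X$. Let $B\in\cL(U,X_{-1})$ be $C$-control-admissible, which means that $u\mapsto\int_0^1\mathbb T(t)Bu(t)\dd t$ is bounded from $C([0,1],U)$ to $X$. For an arbitrary $Q\in\cB(X,U)$ consider the equation with memory
\[
\dot x=Ax+B(Qx+u)+f .
\]
Fix $\omega$ above the growth bound of $\mathbb T$. Splitting the integral into unit intervals shows that
\[
K\col fu=\int_0^\infty e^{-\omega t}\mathbb T(t)\big(f(t)+Bu(t)\big)\dd t
\]
defines $G\in\cB(X\oplus U,X)$. Its entries have continuous densities for $w\in\mathrm D(A^*)$, so $G$ is absolutely continuous. The equation is the feedback interconnection of $G$ and $\col{\omega I}{Q}$. By Corollary~\ref{cor:feedback}, the system $(f,u)\mapsto x$ is BIBO stable if and only if its transfer function
\[
\big(s-A-B\tf Q(s)\big)^{-1}\begin{bmatrix}I&B\end{bmatrix}
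\]
belongs to $H^\infty$. Neither regularity of $\mathbb T$ nor a decay rate for the memory is required.
\end{example}

On the LILO side we obtain the inversion theorem for strongly integrable kernels. For $k\in\cL(U,L^1(J,U))$ and $s\in\Omega_J$, put $\hat k(s)v=\int_Je^{-st}(kv)(t)\dd t$.

\begin{theorem}\label{thm:wiener}
Let $J=\R$ or $J=\Rp$, and let $k\in\cL(U,L^1(J,U))$. The following are equivalent:
\begin{enumerate}
\item There is $r\in\cL(U,L^1(J,U))$ with $(I-\hat k)^{-1}=I+\hat r$ on $\Omega_J$.
\item $I-\hat k(s)$ is invertible for all $s\in\Omega_J$, with uniformly bounded inverse.
\end{enumerate}
\end{theorem}
\begin{proof}
Only the implication from (2) to (1) needs proof. The formula
\[
\ip{K_Gf}v=\int_J\ip{f(t)}{(kv)(t)}\dd t
\]
defines an absolutely continuous $G\in\cB_J(U,U)$ with $\tf G(s)=\hat k(\bar s)^*$. The operator $F=I-G$ satisfies $F_\rd=I$ and $F_\rsc=0$, and $\beta(F,0)>0$ by \eqref{eq:betabounds}. Proposition~\ref{prop:left} gives $L\in\cB_J$ with $L=I+LG$.

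The operator $LG$ is absolutely continuous, so it is dominated by a measure $p(t)\dd t$ with $p\in L^1(J)$. Let $K\colon L^2(p\dd t,U)\to U$ be the associated contraction, and put $rv=p\,K^*v$. By the Cauchy--Schwarz inequality, $r\in\cL(U,L^1(J,U))$. Moreover,
\[
I+\hat r(\bar s)^*=\tf L(s)=\big(I-\hat k(\bar s)^*\big)^{-1}.
\]
Taking adjoints gives (1).
\end{proof}

\begin{remark}\label{rem:sharp}
Let $A$ generate a $C_0$-semigroup $\mathbb T$ on $U$, with $(\cdot-A)^{-1}\in H^\infty$. For large $\omega>0$, the kernel $kv=\omega e^{-\omega\cdot}\mathbb T(\cdot)v$ on $\Rp$ satisfies $(I-\hat k(s))^{-1}=I+\omega(s-A)^{-1}$. Theorem~\ref{thm:wiener} shows that all orbits of $\mathbb T$ are integrable, so $\mathbb T$ is exponentially stable by the Datko--Pazy theorem. This is the Gearhart--Pr\"uss theorem. Such kernels lie outside the scope of \cite{Be,BG} in general: for a unitary group with unbounded generator, no power of $\hat k(i\tau)$ tends to zero in norm as $|\tau|\to\infty$.

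Neither standing hypothesis can be removed. The Gearhart--Pr\"uss theorem fails on some reflexive Banach spaces \cite[Ch.~5]{ABHN}, and so do Theorem~\ref{thm:wiener} and Corollary~\ref{cor:feedback}. If arbitrary singular continuous parts are admitted, Corollary~\ref{cor:feedback} fails already for $U=Y=\C$, by the Wiener--Pitt phenomenon \cite{WP,Wi}.
\end{remark}

\section{BIBO stabilisation}

For one-sided inverses Lemma~\ref{lem:delay} has no counterpart, and the delay part enters the criterion.

\begin{theorem}\label{thm:corona}
For $F\in\cA(U,Y)$ the following are equivalent:
\begin{enumerate}
\item $F$ has a left inverse in $\cA$.
\item $F$ has a left inverse in $\cB$.
\item Both $\tf F$ and $\tf F_\rd$ have left inverses in $H^\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by \eqref{eq:mult}. By \eqref{eq:betabounds} and Proposition~\ref{prop:left}, (3) implies (1).
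\end{proof}

A function is \emph{proper} if it is bounded and holomorphic on some right half-plane. A proper $\cL(U,Y)$-valued plant $\tf P$ is \emph{BIBO stabilisable} if there is a proper $\cL(Y,U)$-valued controller $\tf Q$ such that
\[
\tf W=\begin{bmatrix}I&-\tf Q\\-\tf P&I\end{bmatrix}
\]
is invertible on some right half-plane and $\tf W^{-1}$ belongs to $\cB$. Replacing $\cB$ by $H^\infty$ defines \emph{$L^2$-stabilisability}. A \emph{fraction} of $\tf P$ is an operator $F=\col MN\in\cB(U,U\oplus Y)$ such that $\tf M(\infty)$ is invertible and $\tf P=\tf N\tf M^{-1}$ on a right half-plane.

\begin{theorem}\label{thm:stab}
Let $\tf P$ be proper.
\begin{enumerate}
\item $\tf P$ is BIBO stabilisable if and only if it has a fraction with a left inverse in $\cB$.
\item Let $F\in\cA$ be a fraction of $\tf P$ such that $\tf F$ has a left inverse in $H^\infty$. Then $\tf P$ is BIBO stabilisable if and only if $\tf F_\rd$ has a left inverse in $H^\infty$.
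\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $F$ be a fraction with left inverse $L'\in\cB$, and let $L_0=\begin{bmatrix}\tf M(\infty)^{-1}&0\end{bmatrix}$. Then
\[
\begin{bmatrix}L_1&L_2\end{bmatrix}=L_0+(I-L_0F)L'
\]
is a left inverse of $F$ with $\tf L_1(\infty)=\tf M(\infty)^{-1}$. Hence $\tf Q=-\tf L_1^{-1}\tf L_2$ is proper. Multiplying out shows that
\begin{equation}\label{eq:closedloop}
\tf W^{-1}=\begin{bmatrix}\tf M\tf L_1&-\tf M\tf L_2\\\tf N\tf L_1&I-\tf N\tf L_2\end{bmatrix},
\end{equation}
which belongs to $\cB$.

For the converse we use a contractibility argument, as is customary for projective freeness; compare \cite{BS}. Let $\tf W^{-1}=[\tf S_{jl}]$ belong to $\cB$. Then
\[
\mathbf\Pi=\tf W^{-1}\begin{bmatrix}I&0\\0&0\end{bmatrix}\tf W=\begin{bmatrix}\tf S_{11}&-\tf S_{12}\\\tf S_{21}&I-\tf S_{22}\end{bmatrix}
\]
is the transfer function of an idempotent $\Pi\in\cB$. On a right half-plane, the range of $\mathbf\Pi(s)$ is the graph of $\tf P(s)$. This remains true at $s=\infty$: since $\tf W$ is bounded and $\tf W^{-1}$ converges in norm, $\tf W$ converges in norm too.

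By (d), the operators $\Pi_{e^{-a\cdot}}$, $a\ge0$, depend continuously on $a$ in the norm of $\cB$ and tend to the constant operator $\mathbf\Pi(\infty)$ as $a\to\infty$. They are idempotent, since their transfer functions are $\mathbf\Pi(\cdot+a)$. In a unital Banach algebra, idempotents joined by a path of idempotents are similar. Hence $\Pi=V\mathbf\Pi(\infty)V^{-1}$ with $V$ invertible in $\cB$. As $\tf V(\infty)$ commutes with $\mathbf\Pi(\infty)$, we may replace $V$ by $V\tf V(\infty)^{-1}$ and assume $\tf V(\infty)=I$.

Now $F=V\col I{\tf P(\infty)}$ has the left inverse $\begin{bmatrix}I&0\end{bmatrix}V^{-1}$. Its first component equals $I$ at infinity, and the range of $\tf F(s)$ is the graph of $\tf P(s)$. So $F$ is a fraction of $\tf P$.

(2) Sufficiency follows from (1) and Theorem~\ref{thm:corona}. For necessity, (1) provides a fraction $F'=\col{M'}{N'}$ with a left inverse $L'\in\cB$. Let $\tf L\in H^\infty$ satisfy $\tf L\tf F=I$, and put $E=L'F\in\cB$. On a right half-plane we have $\tf F\tf M^{-1}=\tf F'(\tf M')^{-1}$, and therefore
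\[
\tf E=(\tf M')^{-1}\tf M,\qquad\tf L\tf F'=\tf M^{-1}\tf M'.
\]
Thus $\tf E^{-1}\in H^\infty$, and $\tf E_\rd^{-1}\in H^\infty$ by Lemma~\ref{lem:delay}. By \eqref{eq:mult}, $\tf E_\rd^{-1}\tf L'_\rd$ is a left inverse of $\tf F_\rd$.
\end{proof}

The condition on $\tf F_\rd$ is automatic if $\tf F_\rd$ is constant. It is also automatic if $U$ and $Y$ are finite-dimensional. Indeed, almost periodicity and the Riemann--Lebesgue lemma then give $\tf F(\cdot+i\tau_n)\to\tf F_\rd$ pointwise for suitable $\tau_n\to\infty$, and Montel's theorem applies to the left inverses $\tf L(\cdot+i\tau_n)$. In general the condition cannot be omitted.

\begin{example}\label{ex:nostab}
Let $U=\C$ and $Y=L^2(0,1)$, and consider
\[
\partial_tx(\xi,t)=-\partial_\xi x(\xi,t),\qquad x(0,t)=2x(1,t)+u(t),\qquad y(t)=x(\cdot,t).
\]
The transfer function is $\tf P=\tf N\tf M^{-1}$, with $N$ from Example~\ref{ex:transport} and $\tf M(s)=1-2e^{-s}$. The fraction $F=\col MN$ lies in $\cA$. The $H^\infty$-functions
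\[
\tf L_1=1,\qquad\tf L_2(s)f=2\int_0^1e^{-s(1-\xi)}f(\xi)\dd\xi
\]
satisfy $\tf L_1\tf M+\tf L_2\tf N=1$. By \eqref{eq:closedloop}, the controller $-\tf L_2$ stabilises $\tf P$ in the $L^2$-sense.

However, $\tf F_\rd=\col{\tf M}0$ vanishes at $s=\log2$. By Theorem~\ref{thm:stab}, no proper controller stabilises $\tf P$ in the BIBO sense. Up to a reflection and a constant factor, $\tf L_2$ is the system shown in \cite[Exs.~3.1 and 5.5]{SW} to be LILO stable but not BIBO stable.
\end{example}

\section{Nonlinear and optimal feedback}

We now apply Theorem~\ref{thm:transfer} with $F=I$. Let $G\in\cA_J(U,Y)$ and $\kappa\ge0$ satisfy $\kappa\|\tf G\|_\infty<1$. By Lemma~\ref{lem:delay} and \eqref{eq:betabounds}, the hypotheses hold for $H=\kappa G$. Hence there is $\sigma\in\cM(J)$ with
\begin{equation}\label{eq:smallgain}
|e|\le\big[(|e|-\kappa|Ge|)_+\big]_\sigma
\end{equation}
everywhere for $e\in C_0(\R,U)$, and almost everywhere for $e\in L^2(\R,U)$.

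The first consequence is a circle criterion. The classical $L^\infty$-versions of this criterion use exponential weighting or other decay assumptions on the impulse response; see \cite{DV}.

\begin{theorem}\label{thm:circle}
Let $G\in\cA(U,Y)$ and $\kappa\ge0$ satisfy $\kappa\|\tf G\|_\infty<1$. There is $\tau\in\cM(\Rp)$ with the following property. If $\phi\colon\Rp\times Y\to U$ satisfies $\|\phi(t,w)\|\le\kappa\|w\|$, and if $u,e\in L^2_{\mathrm{loc}}(\Rp,U)$ solve
\[
y=Ge,\qquad e(t)=u(t)+\phi(t,y(t))\quad\text{for almost all }t\ge0,
\]
then $|e|^2+|y|^2\le\tau*|u|^2$ almost everywhere. In particular,
\[
\|y\|_{L^p([0,t],Y)}\le\|\tau\|^{1/2}\|u\|_{L^p([0,t],U)}\qquad(t>0,\ 2\le p\le\infty).
\]
\end{theorem}
\begin{proof}
By causality, $G$ and \eqref{eq:smallgain} extend to $L^2_{\mathrm{loc}}(\Rp,U)$. Since $(|e|-\kappa|y|)_+\le|u|$, we get $|e|\le[u]_\sigma$. Take $\tau=\sigma+\mu*\sigma$, where $\mu$ dominates $G$.
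\end{proof}

\begin{remark}
The threshold is exact. If $\kappa\|\tf G\|_\infty>1$, there are $s\in\C_0$, $v\ne0$ and a rank-one operator $\Delta$ with $\|\Delta\|<\kappa$ and $\Delta\tf G(s)v=v$. The signal $e(t)=e^{st}v$, $t\ge0$, is unbounded. But $Ge-\tf G(s)e$ is bounded by $\gamma(G)\|v\|$, so $u=e-\Delta Ge$ is bounded. The BIBO stability radius under memoryless feedback is thus $\|\tf G\|_\infty^{-1}$, however large the BIBO gain $\|G\|$ may be.
\end{remark}

The second consequence concerns spectral factors. A bounded, uniformly positive, measurable function $\mathbf\Phi\colon i\R\to\cL(U)$ can be written almost everywhere as $\tf S^*\tf S$ with $\tf S,\tf S^{-1}\in H^\infty$ \cite{RR}. For Wiener algebras of norm-integrable kernels the factors are known to stay in the algebra \cite{GL}. We follow the usual Neumann series construction, with \eqref{eq:smallgain} providing convergence.

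\begin{theorem}\label{thm:spectral}
Let $\Phi\in\cA_\R(U,U)$ satisfy $\mathbf\Phi\ge\varepsilon I$ on $i\R$ for some $\varepsilon>0$. Let $\mathbf\Phi=\tf S^*\tf S$ with $\tf S,\tf S^{-1}\in H^\infty$. Then $\tf S$, $\tf S^{-1}$, $\widetilde{\tf S}$ and $\widetilde{\tf S}^{-1}$ are transfer functions of elements of $\cA$. In particular, $\tf S$ and $\tf S^{-1}$ are both BIBO and LILO stable.
\end{theorem}
\begin{proof}
After scaling we have $\Phi=I-R$, with $\kappa\|\tf R\|_\infty<1$ for some $\kappa>1$. Let $R$ act coordinatewise on functions with values in $\ell^2(U)$. This preserves dominating measures and the norm $\|\tf R\|_\infty$. Hence \eqref{eq:smallgain} holds for this extension of $R$, with some $\sigma\in\cM(\R)$.

For a Borel function $\chi\colon\R\to[0,1]$, define a bounded operator $T_\chi$ on $\cA_\R(U,U)$ by $T_\chi W=(WR)_\chi$. Assume first that $\chi$ is continuous, and put $\check\chi(t)=\chi(-t)$. For $u\in C_0(\R,U)$ we have $((T_\chi W)u)(0)=(WR(\check\chi u))(0)$. Therefore
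\[
((T_\chi^nI)u)(0)=u_n(0),\qquad\text{where }u_0=u,\quad u_{n+1}=R(\check\chi u_n).
\]
The function $e=(\check\chi u_0,\kappa\check\chi u_1,\dots,\kappa^n\check\chi u_n,0,\dots)$ satisfies $|e|\le|u|+\kappa|Re|$. By \eqref{eq:smallgain}, $\kappa^n\|\check\chi u_n\|_\infty\le\|\sigma\|^{1/2}\|u\|_\infty$. Consequently,
\begin{equation}\label{eq:powers}
\|T_\chi^{n+1}I\|\le\|R\|\,\|\sigma\|^{1/2}\kappa^{-n}\qquad(n\ge0).
\end{equation}

Let continuous functions $\chi_j\colon\R\to[0,1]$ converge pointwise to $\chi=\one_{(-\infty,0]}$. The operators $T_{\chi_j}$ are uniformly bounded, and they converge strongly to $T_\chi$ by (d) and dominated convergence. So \eqref{eq:powers} holds for this $\chi$ too, and $W=\sum_{n\ge0}T_\chi^nI$ converges in $\cA_\R$. Its entries are carried by $(-\infty,0]$, and $W=I+(WR)_\chi$. It follows that
\[
V=W\Phi=I-(WR)_{\one_{(0,\infty)}}
\]
lies in $\cA$, with $\tf V(\infty)=I$.

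Almost everywhere on $i\R$ we now have $\tf W\tf S^*=\tf V\tf S^{-1}$. The right-hand side is the boundary value of an $H^\infty$-function. The left-hand side is that of $\tf W(s)\widetilde{\tf S}(-s)$, which is bounded and holomorphic on the left half-plane. Both functions therefore equal a constant $D$. It is invertible, because $\tf V(s)$ is invertible for large $s$. Hence $\tf S=D^{-1}\tf V$ and $\widetilde{\tf S}^{-1}=D^{-1}\tf W(-\,\cdot)$ are transfer functions of elements of $\cA$. Theorem~\ref{thm:nyquist} gives the same for their inverses.
\end{proof}

\begin{remark}
If $G\in\cA$ is also LILO stable, then Theorem~\ref{thm:spectral} applies to $\mathbf\Phi=I+\tf G^*\tf G$, since $\tf G(i\omega)^*=\widetilde{\tf G}(-i\omega)$. The normalised coprime factors $\tf S^{-1}$ and $\tf G\tf S^{-1}$, which describe the linear-quadratic optimal closed loop \cite{St97}, are then BIBO and LILO stable as well.
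\end{remark}

\section{Outlook}

On Hilbert spaces, domination by a scalar measure is an adequate substitute for bounded variation of the impulse response. Within the class $\cA$, the classical frequency-domain criteria for linear and sector-bounded feedback carry over unchanged. Stabilisation requires one further condition, which involves only the delay part.

Our bounds for the closed-loop gain depend on the dominating measure and not only on its mass. Some such dependence is unavoidable, since even in the scalar Wiener algebra $\|F^{-1}\|$ is not controlled by $\|F\|$ and $\|\tf F^{-1}\|_\infty$ \cite{Ni}. We have not tried to find the best estimates. We have also not treated Banach input and output spaces. By Remark~\ref{rem:sharp}, a criterion in that setting has to involve more than boundedness of the transfer function.

\end{document}
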